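\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
A Short Hardness Proof for Multi-Goal Task Assignment\\ and Path Finding
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the hardness of the multi-goal task assignment and
path finding (MG-TAPF) problem on general undirected graphs. Zhong, Li, Koenig
and Ma showed that, even with exactly two goal locations per task, it is
NP-hard to approximate the optimal makespan within any constant factor below
$4/3$ and NP-hard to minimize the flowtime. Their proof relies on the variable
and clause gadgets of an earlier reduction from satisfiability. We obtain both
results from bounded-occurrence three-dimensional matching by turning each
triple into a five-cycle with one agent and applying the pigeonhole principle.
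The same instances show that the optimal flowtime is NP-hard to approximate
within some constant factor larger than one.
\end{abstract}

\section{Introduction}

The multi-agent path finding (MAPF) problem asks for collision-free paths that
take agents on a graph to given goal locations. Zhong, Li, Koenig and Ma
\cite{Zhong22} introduced the multi-goal task assignment and path finding
(MG-TAPF) problem to model settings, such as warehouses, where a task is a
sequence of goal locations and the planner also chooses who executes it. Their
main complexity result is that two goal locations per task already make the
problem hard: Approximating the makespan within $4/3-\epsilon$ is NP-hard, and
so is minimizing the flowtime \cite[Theorems 1 and 2]{Zhong22}. This paper
proves both statements with a simpler reduction.

\subsection{Background and Related Work}

The closest results concern MAPF, its variants and machine scheduling.

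\noindent\textbf{MAPF:}
Yu and LaValle \cite{Yu13} proved the hardness of makespan and flowtime
minimization by a reduction from 3-SAT. Ma et al.\ \cite{Ma16} obtained the
factor $4/3$ by separating makespan three from makespan four. They start from
a version of satisfiability with three occurrences per variable
\cite{Tovey84}. Each variable gets two agents, each with a private path and a
path that it partly shares with the other. Each clause gets an agent whose
paths cross the private paths of its literals, in a way that depends on which
occurrence of the literal is involved. Fioravantes et al.\
\cite{Fioravantes24} use variable and clause gadgets with several agents each
to prove a stronger statement, namely that deciding makespan two is NP-hard on
planar graphs of bounded degree. Geft \cite{Geft26} proves NP-hardness on
trees by way of a stack rearrangement problem. Like ours, his argument counts
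the times at which agents can pass a single location.

\noindent\textbf{MAPF with Task Assignment:}
Tan and Grastien \cite{Tan25} give further inapproximability results,
including the factor $3/2-\epsilon$ for the makespan of two teams of
interchangeable agents (see the overview in \cite{Ma26}). Ma \cite{Ma26}
shows, by a reduction from 3-SAT, that flowtime minimization is NP-hard even
for one team, that is, for tasks with one goal location.

\noindent\textbf{MG-TAPF:}
The proof in \cite{Zhong22} reuses the construction of \cite{Ma16} and refers
to that paper for its correctness. It ties each task to an agent by making the
start location of the agent the first goal location of the task. We borrow
this device, as well as the gap between three and four.

\noindent\textbf{Scheduling:}
Lenstra, Shmoys and Tardos \cite{Lenstra90} reduce three-dimensional matching
to scheduling on unrelated machines. Their dummy jobs absorb all but one of
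the triples that contain a given element, and the remaining triples must form
a matching. We use the same counting idea, with two time slots of one location
in the role of the dummy jobs.

\subsection{Contributions}

We prove Theorems 1 and 2 of \cite{Zhong22} at full strength, without using
any result on path finding. The construction has one building block, a
five-cycle, and one kind of agent and task. It has no counterpart of the
distinctions between variables and clauses, between the signs of literals or
between their occurrences. Its correctness comes down to the fact that three
agents cannot pass one location in two timesteps.

The only fact that the proof cites is the textbook NP-completeness of
bounded-occurrence three-dimensional matching, which takes the place of the
bounded-occurrence satisfiability problem used in \cite{Ma16,Zhong22}. The
appendix recalls the few lines that derive the required version from 3-SAT.

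The reduction also determines the optimal flowtime of the constructed
instances exactly. We deduce that flowtime minimization has no polynomial-time
approximation scheme unless $\mathrm{P}=\mathrm{NP}$, even with two goal
locations per task. We do not revisit the algorithms of \cite{Zhong22}.

\section{Problem Definition}

We use the model of \cite{Zhong22}. An instance has an undirected graph
$G=(V,E)$ of locations, $m$ agents $a_1,\ldots,a_m$ with distinct start
locations $s_1,\ldots,s_m$, and $m$ tasks
$\boldsymbol g_1,\ldots,\boldsymbol g_m$, which are sequences of goal
locations.

A \emph{plan} assigns the tasks bijectively to the agents and specifies the
location $\pi_i(t)$ of each agent $a_i$ at each time $t=0,1,\ldots$ Here
$\pi_i(0)=s_i$, and consecutive locations are equal or adjacent. Each agent
must visit the goal locations of its task in order and eventually stay at the
last one forever. The first time from which it stays there is the
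\emph{finish time} of the agent and of its task. As in the reduction of
\cite{Zhong22}, being at a location at time 0 counts as a visit.

Two agents have a \emph{vertex collision} if they occupy one location at the
same time, and an \emph{edge collision} if they cross one edge in opposite
directions in the same timestep. A \emph{solution} is a plan with neither kind
of collision. Its \emph{makespan} is the largest finish time, and its
\emph{flowtime} is the sum of the finish times.

\section{Complexity}

An instance of three-dimensional matching (3DM) consists of disjoint sets $X$,
$Y$ and $Z$ and a list of triples $(x_i,y_i,z_i)\in X\times Y\times Z$ for
$i=1,\ldots,m$. A \emph{matching} is a set of pairwise disjoint triples from
the list, and it \emph{covers} the elements of these triples. Deciding whether
some matching covers $Z$ is NP-complete, even if each element of $Z$ is in at
most three triples \cite[Problem SP1]{Garey79}.

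If an element of $Z$ is in no triple, the answer is no. Otherwise, we repeat
triples until each $z\in Z$ is in exactly three entries of the list. This does
not affect the matchings, since two copies of a triple are not disjoint. We
call these three entries the \emph{group} of $z$ and write $n=|Z|$, so that
$m=3n$.

\begin{theorem}\label{thm:makespan}
Let $\epsilon>0$. Approximating the optimal makespan of the MG-TAPF problem
within a factor of $4/3-\epsilon$ is NP-hard, even on solvable instances with
exactly two goal locations per task.
\end{theorem}

\begin{proof}
The locations are the elements of $X\cup Y\cup Z$ and two new locations $s_i$
and $d_i$ for each $i$. The graph is the union of the five-cycles
\[
  s_i - x_i - y_i - d_i - z_i - s_i \qquad (i=1,\ldots,m),
\]
see Figure~\ref{fig:cycle}. Agent $a_i$ starts at $s_i$, and task
$\boldsymbol g_i$ is $\langle s_i,d_i\rangle$.

\emph{From a matching to a solution.}
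Let $M$ be any matching, possibly empty. Order each group so that its triple
in $M$, if it has one, comes third. Assign $\boldsymbol g_i$ to $a_i$, and
move $a_i$ according to the place of triple $i$ in its group:
\[
\begin{array}{l|ccccc}
\text{time}             & 0   & 1   & 2   & 3   & 4\\ \hline
\text{first}            & s_i & z_i & d_i & d_i & d_i\\
\text{second}           & s_i & s_i & z_i & d_i & d_i\\
\text{third, in }M      & s_i & x_i & y_i & d_i & d_i\\
\text{third, not in }M  & s_i & s_i & s_i & z_i & d_i
\end{array}
\]
Since $M$ is a matching, different agents share only locations in $Z$, which
they visit at different times. They share no edge, since no edge has both ends
in $Z$. We thus have a solution. The finish times in the group of $z$ are
$2,3,3$ if $M$ covers $z$, and $2,3,4$ otherwise.

\emph{From a solution to a matching.}
Take any solution, and suppose that $\boldsymbol g_i$ is finished by time 3.
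The new locations are pairwise non-adjacent, so an agent other than $a_i$
would need at least two timesteps to reach $s_i$ and two more to reach $d_i$.
Hence $a_i$ executes $\boldsymbol g_i$. From $\pi_i(0)=s_i$ and
$\pi_i(3)=d_i$, we get
\[
  \pi_i(1)\in\{s_i,x_i,z_i\},\qquad \pi_i(2)\in\{d_i,y_i,z_i\}.
\]
Call $z\in Z$ \emph{fast} if all three tasks of its group are finished by time
3. Location $z$ holds at most one agent at time 1 and at most one at time 2,
so some agent $a_i$ of the group is there at neither time. The only edge
between $\{s_i,x_i\}$ and $\{d_i,y_i\}$ is $(x_i,y_i)$. If $z$ is fast, this
agent therefore has
\[
  \pi_i(1)=x_i,\qquad \pi_i(2)=y_i.
\]
Select one such triple $i$ for each fast $z$. The selected triples have
distinct $x_i$ and distinct $y_i$ because their agents do not collide at times
1 and 2. They thus form a matching that covers all fast elements.

Consequently, there is always a solution with makespan at most four, and there
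is one with makespan at most three if and only if some matching covers $Z$. In
that case, a $(4/3-\epsilon)$-approximation algorithm returns a makespan of at
most $4-3\epsilon<4$. In the other case, it returns a makespan of at least
four. It therefore decides the 3DM instance.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  old/.style={circle,draw,fill=black!12,minimum size=6.5mm,inner sep=0pt},
  new/.style={rectangle,draw,minimum size=6mm,inner sep=0pt}]
\node[new] (s) at (0,0) {$s_i$};
\node[old] (x) at (1.2,0.8) {$x_i$};
\node[old] (y) at (2.8,0.8) {$y_i$};
\node[new] (d) at (4,0) {$d_i$};
\node[old] (z) at (2,-0.7) {$z_i$};
\draw (s)--(x)--(y)--(d)--(z)--(s);
\end{tikzpicture}
\caption{The five-cycle of triple $i$. Each round location is shared by all
triples that contain it. Three agents compete for the short route through
$z_i$, but only two can take it and finish by time 3.}
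\label{fig:cycle}
\end{figure}

The flowtime can be read off from the same instance. In any solution, every
task has a finish time of at least 2. If $\boldsymbol g_i$ has finish time 2,
then its agent is at $z_i$ at time 1, because $z_i$ is the only common
neighbor of $s_i$ and $d_i$. This can hold for only one task per group. The
group of $z$ thus contributes at least $2+3+3=8$ to the flowtime, and at least
$2+3+4=9$ if $z$ is not fast. A solution with flowtime $F$ therefore has at
least $9n-F$ fast elements and yields a matching of at least that size.
Conversely, the solution that we built from a matching $M$ has flowtime
$9n-|M|$. If $\mu$ denotes the maximum size of a matching, the optimal
flowtime is hence
\begin{equation}\label{eq:flowtime}
  F^*=9n-\mu .
\end{equation}
In particular, $F^*=8n$ if and only if some matching covers $Z$. This proves
the second theorem.

\begin{theorem}\label{thm:flowtime}
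Minimizing the flowtime of the MG-TAPF problem is NP-hard, even on solvable
instances with exactly two goal locations per task.
\end{theorem}

\section{Extensions}

This section records two by-products of the reduction. Neither is needed for
Theorems \ref{thm:makespan} and \ref{thm:flowtime}.

\subsection{Approximating the Flowtime}

Kann \cite{Kann91} proved that maximum 3DM is MAX SNP-complete when every
element of $X\cup Y\cup Z$ is in at most three triples. By \cite{Arora98},
there is thus a constant $\delta>0$ such that finding a matching of size at
least $(1-\delta)\mu$ in such instances is NP-hard.

\begin{theorem}\label{thm:apx}
There is a constant $\epsilon>0$ such that approximating the optimal flowtime
of the MG-TAPF problem within a factor of $1+\epsilon$ is NP-hard, even on
solvable instances with exactly two goal locations per task.
\end{theorem}

\begin{proof}
Take a 3DM instance as above and delete the elements that are in no triple.
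Each triple intersects at most six others, so a greedy matching contains at
least one seventh of the triples. Hence $n\le 7\mu$. Now repeat triples and
construct the MG-TAPF instance as before. By \eqref{eq:flowtime}, a solution
with flowtime $F\le(1+\epsilon)F^*$ yields, in polynomial time, a matching of
size at least
\[
  9n-F\;\ge\;\mu-9\epsilon n\;\ge\;(1-63\epsilon)\mu .
\]
It remains to set $\epsilon=\delta/63$.
\end{proof}

\subsection{Related Models}

The solutions that we construct assign $\boldsymbol g_i$ to $a_i$, and our
lower bounds use only vertex collisions. All three proofs thus remain valid if
edge collisions are permitted. They also apply to the MAPF problem in which
$a_i$ has the pre-assigned goal location $d_i$. In particular, they reprove
the $4/3$ bound of \cite{Ma16} for MAPF.

\section{Conclusion and Future Work}

We derived the hardness of the MG-TAPF problem with two goal locations per
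task, for both makespan and flowtime, from a reduction with one five-cycle per
triple. We made no attempt to optimize the constant in Theorem~\ref{thm:apx}.
A natural next question is how large it can be made.

\section*{Appendix: The Matching Problem}

For completeness, we recall why the version of 3DM used for Theorems
\ref{thm:makespan} and \ref{thm:flowtime} is NP-hard. The argument is the
standard one from \cite{Garey79}, shortened because only $Z$ has to be
covered.

Take a 3-SAT formula with clauses $C_1,\ldots,C_q$, and read indices modulo
$q$. Let $Y$ consist of all pairs $(\ell,j)$ of a literal and an index. For
each variable $v$ and each $j$, create elements $x_{v,j}\in X$ and
$z_{v,j}\in Z$ and the two triples
\[
  (x_{v,j},\,(v,j),\,z_{v,j}),\qquad (x_{v,j+1},\,(\neg v,j),\,z_{v,j}).
\]
For each clause $C_j$, create elements $x'_j\in X$ and $z'_j\in Z$ and the
triples $(x'_j,(\ell,j),z'_j)$ for $\ell\in C_j$. Each element of $Z$ is in at
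most three triples.

Suppose that a matching covers $Z$. If it uses the second triple of $z_{v,j}$,
it must also use the second triple of $z_{v,j+1}$. For each variable $v$, it
thus uses either all first triples or all second triples. These occupy all
pairs of one of the literals $v$ and $\neg v$, which we declare false. The
triple that covers $z'_j$ then names a true literal of $C_j$. Conversely,
given a satisfying assignment, take for each variable the $q$ triples of the
displayed form that contain its false literal, and for each clause the triple
of one true literal. They form a matching that covers $Z$.

\end{document}
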